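# Spectral gaps of inverse regression for polynomial ridge functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When sliced inverse regression (SIR) or sliced average variance estimation (SAVE) is applied to noiseless evaluations of a ridge function, the error bound for the estimated subspace is inversely proportional to a spectral gap. We ask how large this gap can be for a polynomial of Gaussian inputs whose central subspace has dimension $n$. For SIR, the best gap over all quadratics is $e^{-\Theta(n)}$. In every fixed degree it decays faster than any power of $n$, uniformly in the coefficients and the number of inputs. Exponential decay fails in degree three, where an explicit cubic has gap at least $e^{-C\log^2 n}$. For SAVE, the best gap has order $1/n$ in every degree above one. We also show that SIR, with any number of equally filled slices, needs superpolynomially many samples in $n$ for every polynomial of fixed degree.

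## 1. Introduction

Glaws, Constantine, and Cook [8] study SIR [12] and SAVE [4] as Monte Carlo methods that recover the directions of a deterministic ridge function. Their bound on the error of an $n$-dimensional subspace estimate is a sampling error divided by the gap $\lambda_n-\lambda_{n+1}$ of a matrix of integrals. Two of their three test problems are quadratics. On one of them, a symmetry makes the SIR gap vanish. On the other, a linear term breaks the symmetry, and SIR recovers all three directions.

This paper asks how far that remedy extends. If the coefficients of a polynomial are chosen as favorably as possible, how large can the gap be? Let $\Lambda_d(n)$ be the best SIR gap among polynomials of degree at most $d$ with an $n$-dimensional central subspace. We prove that

$$
e^{-Cn}\le \Lambda_2(n)\le 5^{-\lfloor (n-1)/15\rfloor}, \tag{1.1}
$$

and that, for $d\ge3$, $n\ge2$, and every $p>0$,

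$$
e^{-C\log^2 n}\le \Lambda_d(n)\le C_{d,p}\,n^{-p}. \tag{1.2}
$$

The best SAVE gap lies between $2/n$ and $C_d/n$ for every $d\ge2$.

Practitioners have long found that SIR struggles with more than a few directions [7]. The closest theoretical work is by Huang, Tian, and Lin [9]. They prove $\lambda_n\le C(\log n)/n$ under a stability condition on the slices, and show that this order is attained. They also prove exponential decay, with high probability, when the link is drawn from a Gaussian process and the response has additive noise with a smooth density. The constants in that result depend on the noise. Our upper bounds hold for every polynomial and need neither noise nor a stability condition. To our knowledge, they are the first superpolynomial bounds with these properties. The cubic example shows that exponential decay is not a consequence of bounded degree.

The upper bound in (1.2) uses two substantial external results: Kane's nonsingular decomposition of Gaussian polynomials [10, 11] and the cellular form of the Yomdin–Gromov lemma [1]. Nonsingular decompositions have also been used to control the laws of polynomial maps in [6]. Our other tools are Gaussian integration by parts and stationary phase.

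Section 2 defines the matrices and states the problem. Section 3 proves the upper bounds and the resulting lower bound on sample size. Section 4 analyzes two test problems, a quadratic and a cubic, which supply the lower bounds in (1.1) and (1.2).

## 2. Inverse regression and the spectral gap

We work with the input measure used in all the experiments of [8].

**Assumption 1 (Gaussian inputs).** The input $x\in\mathbb R^m$ has the standard Gaussian distribution $\rho$, and the output is $y=f(x)$.

The *central subspace* $\mathcal S$ is the smallest subspace such that $f$ depends only on the projection of $x$ onto it. We write $\|\cdot\|_p$ for the $L^p(\rho)$ norm and $|\cdot|$ for the Euclidean norm. Eigenvalues are listed in decreasing order. The constants $c,C>0$ may change from line to line, and never depend on $m$ or on the coefficients of $f$.

### 2.1. Sliced inverse regression

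The population matrix of SIR is

$$
C_{\rm IR}=\mathbb E[\mu(y)\mu(y)^T],\qquad \mu(y)=\mathbb E[x\mid y].
$$

Its column space lies in $\mathcal S$. If $\dim\mathcal S=n<m$, the relevant gap is therefore $\lambda_n(C_{\rm IR})$.

**Problem 1 (Best spectral gap).** Determine the order of $\Lambda_d(n)$, the supremum of $\lambda_n(C_{\rm IR})$ over all $m>n$ and all polynomials of degree at most $d$ with $\dim\mathcal S=n$.

Our bounds start from the identity

$$
(w^TC_{\rm IR}w)^{1/2}=\|\mathbb E[w^Tx\mid y]\|_2=\sup_{\|\phi(y)\|_2\le1}\big|\mathbb E[(w^Tx)\phi(y)]\big|. \tag{2.1}
$$

Here $\phi$ may be complex, and it suffices to take $\phi$ smooth with compact support.

Slicing replaces $y$ by a function of $y$. By Jensen's inequality, this can only decrease $C_{\rm IR}$ in the positive semidefinite order. The same is true of adding independent noise. Our upper bounds thus apply to every slicing and every noise level.

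Given $N$ independent samples, the SIR algorithm sorts them by output and divides them into $R$ slices. With $N/R$ samples in each slice and slice means $\hat\mu_r$, it forms

$$
\hat C_{\rm SIR}=\frac1R\sum_{r=1}^R\hat\mu_r\hat\mu_r^T .
$$

It returns the span $\hat{\mathcal S}$ of the first $n$ eigenvectors. The error $\operatorname{dist}(\mathcal S,\hat{\mathcal S})$ is the operator norm of the difference of the two orthogonal projectors.

### 2.2. Sliced average variance estimation

The population matrix of SAVE is

$$
C_{\rm AVE}=\mathbb E\big[(I-\Sigma(y))^2\big],\qquad \Sigma(y)=\operatorname{Cov}[x\mid y].
$$

Its column space also lies in $\mathcal S$, so its gap is $\lambda_n(C_{\rm AVE})$. Conditioning on the slice in place of $y$ gives the matrix $C_{\rm SAVE}$.

## 3. Polynomial ridge functions

We use two standard facts about a polynomial $P$ of degree at most $d$. Hypercontractivity gives $\|P\|_p\le C_{d,p}\|P\|_2$. The Carbery–Wright inequality [2] gives $\mathbb P[|P|\le\eta\|P\|_2]\le C_d\eta^{1/d}$.

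Three lemmas prepare for the general upper bound. The first is the integration by parts of Malliavin calculus [14], with a cutoff. For polynomials $q=(q_1,\dots,q_r)$, put

$$
\Gamma=(\nabla q_i\cdot\nabla q_j)_{i,j},\qquad D=\det\Gamma .
$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$.

**Lemma 3.1.** *Let $\deg q_i\le d$, $\|q_i\|_2\le2$, and $0<\eta\le1$. Let $G$ be a polynomial with $\deg G\le\ell$ and $\|G\|_2\le1$. For every multi-index $\alpha$ and every smooth bounded $\Phi$ with bounded derivatives,*

$$
\big|\mathbb E[G\,\chi(D/\eta)\,(\partial^\alpha\Phi)(q)]\big|\le C_{r,d,\ell,\alpha}\,\eta^{-2|\alpha|}\sup|\Phi|.
$$

*Proof.* Call a polynomial *controlled* if its degree and $L^2$ norm are bounded in terms of $r,d,\ell,\alpha$. By hypercontractivity, products of controlled polynomials are controlled. The operator $\mathcal L=\Delta-x\cdot\nabla$ preserves this class, since it is diagonal in the Hermite basis. So does the pairing

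$$
\nabla P\cdot\nabla P'=\tfrac12\big(\mathcal L(PP')-P\mathcal LP'-P'\mathcal LP\big).
$$

Where $D>0$, we have $(\partial_i\Phi)(q)=D^{-1}\sum_j\operatorname{adj}(\Gamma)_{ij}\nabla q_j\cdot\nabla(\Phi\circ q)$. Let $P$ be controlled, let $\psi$ be smooth with bounded derivatives and vanish on $(-\infty,\eta/2]$, and set $\tilde\psi(u)=\psi(u)/u$. Integration by parts gives

$$
\mathbb E[P\,\psi(D)\,(\partial_i\Phi)(q)]=\mathbb E\big[\big(P_1\tilde\psi(D)+P_2\tilde\psi'(D)\big)\Phi(q)\big]
$$

with $P_1,P_2$ controlled. If $|\psi^{(j)}|\le C_j\eta^{-a-j}$ for all $j$, then $\tilde\psi$ and $\tilde\psi'$ satisfy bounds of the same form with $a+2$ in place of $a$. Start from $\psi(u)=\chi(u/\eta)$, for which $a=0$, and iterate $|\alpha|$ times. ∎

The second lemma is a weighted form of a known total variation estimate, proved by the smoothing argument of [13].

**Lemma 3.2.** *Let $f,f_0$ have degree at most $d$, with $\mathbb Ef=0$, $\|f\|_2=1$, and $\|f-f_0\|_2\le1/2$. For $G$ as in Lemma 3.1 and $\phi\in C_c^\infty(\mathbb R)$ with $|\phi|\le1$,*

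$$
\big|\mathbb E[G(\phi(f)-\phi(f_0))]\big|\le C_{d,\ell}\|f-f_0\|_2^{1/(24d)}.
$$

*Proof.* Let $F$ be $f$ or $f_0$. The Poincaré inequality gives $\mathbb E|\nabla F|^2\ge1/4$, so $\mathbb P[|\nabla F|^2<\eta]\le C\eta^{1/(2d)}$. Lemma 3.1 with $r=1$ then gives, for $0<u\le1$,

$$
\big|\mathbb E[G(\phi(F+u)-\phi(F))]\big|\le C\eta^{1/(4d)}+Cu\eta^{-2}\le Cu^{1/(12d)},
$$

where we chose $\eta=u^{1/3}$. We may therefore replace $\phi$ by its average $u^{-1}\int_0^u\phi(\cdot+v)\,dv$ at a cost of $Cu^{1/(12d)}$. This average is $2/u$-Lipschitz, so the total error is at most $Cu^{1/(12d)}+2\|f-f_0\|_2/u$. Take $u=\|f-f_0\|_2^{1/2}$. ∎

The third lemma says that smooth weights, pushed forward by a polynomial, can be compressed as efficiently as smooth functions of one variable.

**Lemma 3.3.** *Given $r,d,s\ge1$, there is a constant $C$ with the following property. For each polynomial $h$ on $\mathbb R^r$ of degree at most $d$ and each integer $k\ge1$, there are at most $Ck$ linear functionals on $C^s([0,1]^r)$ such that every $W$ in their common kernel satisfies*

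$$
\Big|\int_{(0,1)^r}\phi(h(z))W(z)\,dz\Big|\le Ck^{-s}\|W\|_{C^s}\sup|\phi|
$$

*for all bounded measurable $\phi$.*

*Proof.* A *basic cell* is a product of copies of $(0,1)$ and $\{0\}$. A continuous map from a basic cell in $\mathbb R^a$ to $\mathbb R^a$ is *cellular* if its $i$th component depends only on the first $i$ variables and is strictly increasing in the $i$th. Such maps are injective.

The cellular Yomdin–Gromov lemma [1] states that a semialgebraic set $X\subset(0,1)^a$ is a union of images of semialgebraic cellular maps with $C^{s+1}$ norm at most one. The number and complexity of these maps are bounded in terms of $a$, $s$, and the complexity of $X$.

We need disjoint images. We claim that if $\dim X\le j$, then boundedly many cellular maps from $j$-dimensional basic cells, with bounded $C^{s+1}$ norms, have disjoint images that cover $X$ up to a set of dimension less than $j$. This is clear for $j=0$.

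For $j\ge1$, take the maps $\psi_1,\psi_2,\dots$ from [1] whose domains have dimension $j$, and identify these domains with $(0,1)^j$. Let $U_i$ be the set of points that $\psi_i$ sends outside the images of all earlier maps. By cell decomposition, $U_i$ is, up to a set of lower dimension, a disjoint union of boundedly many bands

$$
\{(t',t_j):t'\in B,\ a_-(t')<t_j<a_+(t')\}.
$$

Apply the induction hypothesis to the graph of $((1+a_-)/3,(1+a_+)/3)$ over $B$. Its last two coordinates are determined by the others, so we obtain cellular maps $\theta:(0,1)^{j-1}\to B$ with disjoint images, for which $\theta$ and $a_\pm\circ\theta$ have bounded $C^{s+1}$ norms. Composing $\psi_i$ with the maps

$$
(t',t_j)\mapsto\big(\theta(t'),\,(1-t_j)a_-(\theta(t'))+t_ja_+(\theta(t'))\big)
$$

proves the claim.

Now rescale $h$ so that it maps the cube into $(0,1)$, and apply the claim with $j=r$ to $X=\{(h(z),z):z\in(0,1)^r\}$. Each chart gives an injective map $z(t)$ on $(0,1)^r$ such that $h(z(t))=y(t_1)$ depends only on $t_1$. Since $z(\cdot)$ is injective on a connected open set, its Jacobian determinant $J$ does not change sign. The chart contributes

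$$
\int_0^1\phi(y(t_1))V(t_1)\,dt_1,\qquad V(t_1)=\pm\int W(z(t))J(t)\,dt_2\cdots dt_r .
$$

The function $V$ is linear in $W$, and $\|V\|_{C^s}\le C\|W\|_{C^s}$. Divide $(0,1)$ into $k$ equal intervals and require $V,V',\dots,V^{(s-1)}$ to vanish at their midpoints. These $sk$ conditions give $|V|\le Ck^{-s}\|W\|_{C^s}$. Summing over the charts finishes the proof. ∎

### 3.1. SIR for polynomial ridge functions

Quadratics admit a direct argument with explicit constants.

**Theorem 3.4.** *For every polynomial of degree at most two and every integer $l\ge0$ with $15l<m$,*

$$
\lambda_{15l+1}(C_{\rm IR})\le5^{-l}.
$$

*Proof.* The case $l=0$ follows from $C_{\rm IR}\preceq I$. Let $l\ge1$. After a rotation and the removal of a constant, $f=\frac12x^THx+b^Tx$, where $H=\operatorname{diag}(a_1,\dots,a_m)$ and $|a_1|\ge\dots\ge|a_m|$. Put $a=|a_{14l}|$. Let $w$ be a unit vector satisfying the $15l$ linear conditions

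$$
w_1=\dots=w_{14l}=0,\qquad b^TH^jw=0\quad(0\le j<l).
$$

Stein's identity gives $\mathbb E[(u^Tx)\phi(f)]=\mathbb E[u^T(Hx+b)\,\phi'(f)]$ for any vector $u$. Applying it $l$ times,

$$
\mathbb E[(w^Tx)\phi(f)]=\mathbb E\big[(H^lw)^Tx\;\phi^{(l)}(f)\big],\qquad |H^lw|\le a^l. \tag{3.1}
$$

If $a=0$, this expression vanishes and we are done.

Otherwise, split the first $14l$ coordinates into $l$ blocks of size $14$. We use each block to remove one derivative from $\phi$. Within a block, set

$$
z_j=x_j+b_j/a_j,\qquad v_j=\frac{z_j}{a_j|z|^2},\qquad S=x\cdot v-\operatorname{div}v,
$$

where $|z|$ is the norm over that block. Then $v\cdot\nabla f=1$. The Jacobian matrix of $v$ is

$$
\nabla v=|z|^{-2}\operatorname{diag}(1/a_j)\,(I-2zz^T/|z|^2),
$$

and its last factor is orthogonal.

Negative moments of the norm of a shifted standard Gaussian are largest when the shift is zero. In dimension $14$, this gives $\mathbb E|z|^{-2}\le1/12$ and $\mathbb E|z|^{-4}\le1/120$. Hence $v$ belongs to the Gaussian Sobolev space $W^{1,2}$, and the standard bound on the Gaussian divergence [14, section 1.3] gives

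$$
\mathbb ES^2\le\mathbb E|v|^2+\mathbb E\|\nabla v\|_F^2\le a^{-2}\Big(\frac1{12}+\frac{14}{120}\Big)=\frac1{5a^2}.
$$

Integrating by parts once in each block turns the right side of (3.1) into

$$
\mathbb E\big[(H^lw)^Tx\;S_1\cdots S_l\;\phi(f)\big].
$$

The factors $(H^lw)^Tx,S_1,\dots,S_l$ depend on disjoint sets of coordinates. Their product therefore has $L^2$ norm at most $5^{-l/2}$. By (2.1), $w^TC_{\rm IR}w\le5^{-l}$, and the Courant–Fischer theorem completes the proof. ∎

For higher degrees, we use the following result of Kane. It is Theorem 6 of [10] with $c=1/2$, and rests on the structure theorem of [11].

> For all $d,M\ge1$ there is a constant $C_0$ with the following property. Let $0<\eta<1/2$, and let $f$ be a polynomial with $\deg f\le d$ and $\|f\|_2=1$. Then there are polynomials $q_1,\dots,q_r$ and $h$, all of degree at most $d$, such that $r\le C_0$, $\|q_i\|_2\le1$, the polynomial $f_0=h(q)$ has degree at most $d$, and
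> $$\|f-f_0\|_2\le C_0\eta^M,\qquad \mathbb P[D<\eta]\le\eta^M. \tag{3.2}$$

Let $\mathcal P_\ell\subset L^2(\rho)$ be the space of polynomials of degree at most $\ell$. We bound the conditional expectation on all of $\mathcal P_\ell$, since SAVE will need the case $\ell=2$.

**Theorem 3.5.** *Let $f$ be a polynomial of degree at most $d$, and define $T:\mathcal P_\ell\to L^2(\rho)$ by $TG=\mathbb E[G\mid f]$. For every $p>0$, the singular values of $T$ satisfy $\sigma_k(T)\le C_{d,\ell,p}k^{-p}$. In particular,*

$$
\lambda_k(C_{\rm IR})\le C_{d,p}\,k^{-p},\qquad k=1,\dots,m.
$$

*Proof.* If $f$ is constant, then $T$ has rank one. Otherwise, normalize $f$ to have mean zero and variance one. Fix an integer $M\ge1$. The constants below depend only on $d,\ell,M$. Let $\eta$ be small enough that $C_0\eta^M\le1/2$, and take the decomposition (3.2).

For $G\in\mathcal P_\ell$ with $\|G\|_2\le1$, push the signed measure $G\chi(D/\eta)\rho$ forward by $q$. By Lemma 3.1, the Fourier transform of the result is bounded by $C_j\min\{1,(\eta^2|\xi|)^{-j}\}$ for every $j$. The measure therefore has a smooth density $W_G$, which is linear in $G$ and satisfies

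$$
\|W_G\|_{C^s}\le C_s\eta^{-2(s+r)}\qquad\text{for every }s.
$$

Let $\Omega=(-1/\eta,1/\eta)^r$. Hypercontractivity and Markov's inequality give $\mathbb P[q\notin\Omega]\le C\eta^M$. For $\phi\in C_c^\infty(\mathbb R)$ with $|\phi|\le1$, the Cauchy–Schwarz inequality and (3.2) then give

$$
\Big|\mathbb E[G\phi(f_0)]-\int_\Omega\phi(h(z))W_G(z)\,dz\Big|\le C\eta^{M/2}.
$$

Rescale $\Omega$ to the unit cube. The rescaled weight, including the Jacobian factor, has $C^s$ norm at most $C_s\eta^{-3(s+r)}$. Apply Lemma 3.3 with $s=3r+M$ and $k=\lceil\eta^{-4}\rceil$. We obtain a subspace $\mathcal V\subset\mathcal P_\ell$ of codimension at most $C\eta^{-4}$, independent of $\phi$, on which the integral is at most

$$
C\eta^{4s-3(s+r)}=C\eta^M.
$$

Lemma 3.2 lets us replace $f_0$ by $f$. Taking the supremum over $\phi$ gives $\|TG\|_1\le C\eta^{M/(24d)}$ for every unit $G\in\mathcal V$. Since $\|TG\|_4\le\|G\|_4\le C$, Hölder's inequality yields

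$$
\|TG\|_2\le\|TG\|_1^{1/3}\|TG\|_4^{2/3}\le C\eta^{M/(72d)}.
$$

For large $k$, choose $\eta$ to be a sufficiently large constant multiple of $k^{-1/4}$, so that $\mathcal V$ has codimension less than $k$. Then $\sigma_k(T)\le Ck^{-M/(288d)}$. Bounded $k$ is covered by $\|T\|\le1$, and $M$ is arbitrary. Finally, (2.1) gives $\lambda_k(C_{\rm IR})\le\sigma_k(T)^2$. ∎

The number $r$ of auxiliary polynomials grows with the desired power $p$. This does no harm, because the output is scalar: the exponent in Lemma 3.3 is $s$, not $s/r$.

A small gap weakens the error bound of [8], but that alone does not prove that SIR fails. The next theorem does. Unlike the minimax bounds in [9], it applies to each individual function.

**Theorem 3.6.** *There is an absolute constant $c>0$ with the following property. Let $\dim\mathcal S=n\le m/2$, and suppose that $y$ has no atoms. Apply SIR with any number $R\ge n$ of slices, each containing $N/R$ samples. If $N\lambda_n(C_{\rm IR})\le m$, then*

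$$
\mathbb P[\operatorname{dist}(\mathcal S,\hat{\mathcal S})\ge c]\ge1/2 .
$$

*Proof.* Let $Z$ have columns $\sqrt{N/R}\,\hat\mu_r$, so that $E=ZZ^T=N\hat C_{\rm SIR}$. Split its rows into blocks $Z_1$ and $Z_2$, corresponding to $\mathcal S$ and $\mathcal S^\perp$. The matrix $Z_2$ has independent standard Gaussian entries and is independent of $Z_1$.

Almost surely $Z_1$ has rank $n$, since this holds for each of the finitely many ways to group the samples. Let $\sigma$ be its smallest singular value, with left and right singular vectors $w\in\mathcal S$ and $v\in\mathbb R^R$. Let $\Pi$ be the projector onto its row space.

We first bound $\sigma$. Choose a unit $w_*\in\mathcal S$ with $w_*^TC_{\rm IR}w_*=\lambda_n(C_{\rm IR})$, and write $w_*^Tx_i=w_*^T\mu(y_i)+\zeta_i$. This splits $Z^Tw_*$ as $s+e$, where $\mathbb E|s|^2\le N\lambda_n(C_{\rm IR})\le m$.

Given the outputs, the $\zeta_i$ are independent and centered. Also $\mathbb E\zeta_i^2\le1$ and $\mathbb E\zeta_i^4\le48$. The conditional mean of $|e|^2$ is $(R/N)\sum_i\mathbb E[\zeta_i^2\mid y_i]$, which has mean at most $R$ and variance at most $48R$. The conditional variance of $|e|^2$ has mean at most $\sum_r\mathbb Ee_r^4\le144R$. By the Markov and Chebyshev inequalities, with probability at least $3/4$,

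$$
\sigma\le|s|+|e|\le\sqrt R+C\sqrt m. \tag{3.3}
$$

Standard Gaussian matrix bounds [5] show that, with probability at least $3/4$,

$$
\begin{gathered}
|Z_2v|\ge c\sqrt m,\qquad \|Z_2\|\le\sqrt R+C\sqrt m,\qquad \|Z_2\Pi\|\le C\sqrt m,\\
|(I-\Pi)Z_2^Tu|\ge(\sqrt R-C\sqrt m)|u|\quad\text{for all }u.
\end{gathered} \tag{3.4}
$$

Assume (3.3) and (3.4), and suppose that $\delta=\operatorname{dist}(\mathcal S,\hat{\mathcal S})\le1/2$. Let $\hat P$ project onto $\hat{\mathcal S}$, and put $\xi=(0,Z_2v)$. Since $Ew=\sigma^2w+\sigma\xi$,

$$
\sigma(I-\hat P)\xi=(E-\sigma^2I)(I-\hat P)w.
$$

We have $|(I-\hat P)\xi|\ge|\xi|/2$ and $|(I-\hat P)w|\le\delta$. Therefore

$$
c\,\sigma\sqrt m\le\delta\,\omega,\qquad \omega=\max_{j>n}|\lambda_j(E)-\sigma^2|. \tag{3.5}
$$

Moreover, $\sigma^2=w^TEw\ge(1-\delta^2)\lambda_n(E)$, so $\omega\le\sigma^2$. If $R\le C_1m$ for a fixed constant $C_1$, then (3.3) and (3.5) give $\delta\ge c$.

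Now let $R>C_1m$, with $C_1$ large. Let $u=(u_1,u_2)$ be a unit eigenvector for $\lambda=\lambda_m(E)\le\sigma^2$. Then $|u_2|\ge1/2$. The equation $Z_1Z^Tu=\lambda u_1$ implies $|\Pi Z^Tu|\le\sigma$. The equation $Z_2Z^Tu=\lambda u_2$ implies

$$
\lambda|u_2|^2=|(I-\Pi)Z_2^Tu_2|^2+\langle\Pi Z_2^Tu_2,\Pi Z^Tu\rangle .
$$

Together with (3.3) and (3.4), this gives $\lambda\ge R-C\sqrt{Rm}$. On the other side, $\lambda_{n+1}(E)\le\|Z_2\|^2$ and $\sigma^2$ are both at most $R+C\sqrt{Rm}$. Thus $\omega\le C\sqrt{Rm}$ and $\sigma^2\ge R/2$, and (3.5) again gives $\delta\ge c$. ∎

A nonconstant polynomial output has no atoms. When $m\ge2n$, SIR with equally filled slices therefore needs more than $m\,5^{\lfloor(n-1)/15\rfloor}$ samples to reach a fixed small error on any quadratic. On any polynomial of degree $d$, it needs more than $c_{d,p}\,m\,n^p$ samples, for every $p$.

This cost is due to the method. Almost surely, $\binom{m+d}{d}$ noiseless samples determine the polynomial by interpolation. Chen and Meka [3] give an algorithm whose sample size is nearly linear in $m$ for nondegenerate polynomials of fixed degree and fixed $n$.

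### 3.2. SAVE for polynomial ridge functions

The SAVE eigenvalues are summable uniformly in $m$, but the $n$th one can be as large as this allows.

**Theorem 3.7.** *For every polynomial of degree at most $d$ and every slicing, the traces of $C_{\rm AVE}$ and $C_{\rm SAVE}$ are at most $C_d$. For $d\ge2$, the supremum of $\lambda_n(C_{\rm AVE})$ over such polynomials with $\dim\mathcal S=n$ lies between $2/n$ and $C_d/n$.*

*Proof.* Let $M(y)=\mathbb E[xx^T-I\mid y]$. Since $I-\Sigma=\mu\mu^T-M$,

$$
\operatorname{tr}C_{\rm AVE}\le2\,\mathbb E\|M\|_F^2+2\,\mathbb E|\mu|^4. \tag{3.6}
$$

The polynomials $(x_i^2-1)/\sqrt2$ and $x_ix_j$, $i<j$, are orthonormal. Theorem 3.5 with $\ell=2$ thus gives $\mathbb E\|M\|_F^2\le2\sum_k\sigma_k(T)^2\le C_d$.

For any unit vector $w$, Hölder's inequality gives

$$
\|w^T\mu\|_4^2\le\|w^T\mu\|_2^{2/3}\|w^Tx\|_8^{4/3}\le C(w^TC_{\rm IR}w)^{1/3}. \tag{3.7}
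$$

Summing over an eigenbasis of $C_{\rm IR}$, we find $(\mathbb E|\mu|^4)^{1/2}\le C\sum_k\lambda_k(C_{\rm IR})^{1/3}\le C_d$. By Jensen's inequality, slicing does not increase the right side of (3.6). This proves both trace bounds, and hence $\lambda_n(C_{\rm AVE})\le C_d/n$.

For the lower bound, take $f=x_1^2+\dots+x_n^2$. Then $\Sigma(y)=(y/n)I$ on $\mathcal S$, so the $n$ nonzero eigenvalues of $C_{\rm AVE}$ all equal $\operatorname{Var}(y)/n^2=2/n$. ∎

## 4. Test problems

The eigenvalues in question are very small, so we treat both test problems analytically. Each function uses $n$ inputs, and any further inputs are inactive. In each case we apply (2.1) with $\phi(y)=e^{\mathrm ity}$, where $t$ is allowed to depend on $w$. A positive lower bound on $\lambda_n(C_{\rm IR})$ also shows that $\dim\mathcal S=n$.

### 4.1. A quadratic function

Consider

$$
f(x)=\sum_{j=1}^n\Big(\frac{a_j}2x_j^2+x_j\Big),\qquad a_j=1+\frac jn. \tag{4.1}
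$$

**Theorem 4.1.** *The function (4.1) satisfies $\lambda_n(C_{\rm IR})\ge e^{-Cn}$ and $\lambda_n(C_{\rm AVE})\ge cn^{-3}$, with absolute constants.*

*Proof.* Let $w\in\mathbb R^n$ be a unit vector, and let $\varphi(t)=\mathbb Ee^{\mathrm itf}$. Stein's identity gives

$$
\mathbb E[(w^Tx)e^{\mathrm itf}]=\frac{\mathrm it\,\varphi(t)P(t)}{\prod_j(1-\mathrm ia_jt)},\qquad P(t)=\sum_jw_j\prod_{l\ne j}(1-\mathrm ia_lt).
$$

For $1\le t\le2$, the denominator has modulus at most $17^{n/2}$, and

$$
|\varphi(t)|=\prod_j(1+a_j^2t^2)^{-1/4}\exp\Big(-\frac{t^2}{2(1+a_j^2t^2)}\Big)\ge e^{-Cn}.
$$

Choose $j$ with $|w_j|\ge n^{-1/2}$. Then

$$
|P(-\mathrm i/a_j)|=|w_j|\prod_{l\ne j}\Big|1-\frac{a_l}{a_j}\Big|\ge\frac{(j-1)!\,(n-j)!}{\sqrt n\,(2n)^{n-1}}\ge e^{-Cn}.
$$

Since $\deg P<n$, the Bernstein–Walsh inequality bounds $|P|$ on the unit disk by $e^{Cn}\max_{[1,2]}|P|$. Hence $|P(t)|\ge e^{-Cn}$ for some $t\in[1,2]$, and (2.1) gives the SIR bound.

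For SAVE, put $\kappa=\|w^T(I-\Sigma(y))w\|_2$. Then $\kappa^2\le w^TC_{\rm AVE}w$. The law of total variance gives $w^TC_{\rm IR}w\le\kappa$. Using $\operatorname{Var}f\le3n$ and (3.7),

$$
1\le\sum_ja_jw_j^2=\mathbb E\big[(f-\mathbb Ef)((w^Tx)^2-1)\big]\le\sqrt{3n}\,(\kappa+C\kappa^{1/3}).
$$

Thus $\kappa^2\ge cn^{-3}$. ∎

With Theorem 3.4, this proves (1.1). The function (4.1) has no nontrivial orthogonal symmetry, and its Hessian has condition number at most two on $\mathcal S$. Even so, its SIR gap is exponentially smaller than its SAVE gap.

### 4.2. A cubic function

A cubic in $k$ variables can have $2^k$ critical values. We use about $\log_2n$ inputs to create these values, and a tree of quadratic couplings to give each input its own pattern of signs across them.

Let $n\ge6$ and $k=\lceil\log_2n\rceil+2$. Among the subsets of $\{1,\dots,k\}$ that contain $S_0=\{1,2\}$, let $\mathcal T$ consist of $n-k$ sets of smallest size, with ties broken arbitrarily. This family is a tree with root $S_0$, in which the parent $S^-$ of $S$ is obtained by deleting $\max S$.

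The inputs are $z_1,\dots,z_k$ and $u_S$ for $S\in\mathcal T$. With $Q=L^k$, define

$$
f=Q\sum_{j=1}^k2^j(z_j^3-3z_j)+\frac{g(z,u)}Q,\qquad
g(z,u)=z_1z_2u_{S_0}+\sum_{S\ne S_0}z_{\max S}\,u_Su_{S^-}. \tag{4.2}
$$

**Theorem 4.2.** *If $L$ is a sufficiently large absolute constant, then the cubic (4.2) satisfies $\lambda_n(C_{\rm IR})\ge e^{-C\log^2n}$.*

*Proof.* Until the last step, constants do not depend on $L$. Let $1\le t\le1+\pi/Q$ and $\tau=t/Q$. Write $g=z_1z_2u_{S_0}+\frac12u^TK(z)u$, where $K(z)$ is a weighted adjacency matrix of the tree. Every vertex has degree at most $k$.

We first integrate over $u$. For complex $z$ with all $|\operatorname{Im}z_j|<1$, define the holomorphic functions

$$
\varphi(z)=\mathbb E_ue^{\mathrm i\tau g},\qquad B_S(z)=\mathbb E_u[u_Se^{\mathrm i\tau g}].
$$

We have $\|K(\operatorname{Im}z)\|\le k$ and $|\operatorname{Im}(z_1z_2)|^2\le2|\operatorname{Re}z|^2$. For large $L$, it follows that

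$$
|\varphi(z)|\le(1-\tau k)^{-|\mathcal T|/2}e^{2\tau^2|\operatorname{Re}z|^2}\le2e^{|\operatorname{Re}z|^2/4}.
$$

Stein's identity gives the linear system

$$
(I-\mathrm i\tau K)(B_S)_{S\in\mathcal T}=\mathrm i\tau z_1z_2\varphi\,e_{S_0}.
$$

Let $K_S$ be the restriction of $K$ to $S$ and its descendants, and let $\kappa_S$ be the $(S,S)$ entry of $(I-\mathrm i\tau K_S)^{-1}$. The Hermitian part of $I-\mathrm i\tau K_S$ is at least $I/2$, so $|\kappa_S|\le2$. Restricting the system to each subtree gives

$$
B_{S_0}=\mathrm i\tau z_1z_2\kappa_{S_0}\varphi,\qquad B_S=\mathrm i\tau z_{\max S}\,\kappa_SB_{S^-}.
$$

With $z^S=\prod_{j\in S}z_j$, we conclude that

$$
B_S(z)=(\mathrm i\tau)^{|S|-1}z^S\varphi(z)\,\pi_S(z), \tag{4.3}
$$

where $\pi_S$ is the product of the $|S|-1$ factors $\kappa$ along the path from the root to $S$. If we set $u_{\{j\}}=z_j$, then (4.3) also holds for singletons, with $\pi_{\{j\}}=1$. In this way, the $n$ inputs are indexed by $n$ distinct sets.

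Let $G=\sum_Sw_Su_S$ be a linear form in all the inputs, with $|w|=1$. Put

$$
B=\sum_Sw_SB_S,\qquad \beta_S=(\mathrm i/Q)^{|S|-1}w_S,\qquad \hat\beta(\sigma)=\sum_S\beta_S\sigma^S .
$$

Note that $|\beta|\ge Q^{-k}$. On the strip, (4.3) gives

$$
\Big|B(z)e^{-\sum_jz_j^2/2}\Big|\le C^k|\beta|\prod_je^{-|\operatorname{Re}z_j|}. \tag{4.4}
$$

At a point $\sigma\in\{-1,1\}^k$, we have $|\kappa_S-1|\le\tau k$ and $|\varphi-1|\le\tau2^k$. Hence

$$
|B(\sigma)-\hat\beta(\sigma)|\le C^k|\beta|/Q. \tag{4.5}
$$

We next integrate over $z$. Suppose that $\psi$ is holomorphic on $|\operatorname{Im}\zeta|<1$ and satisfies $|\psi(\zeta)|\le e^{-|\operatorname{Re}\zeta|}$. For $\nu\ge1$, stationary phase [15, Chapter VIII] gives

$$
\sqrt{3\nu/\pi}\int_{\mathbb R}\psi(\zeta)e^{\mathrm i\nu(\zeta^3-3\zeta)}\,d\zeta=\sum_{\sigma=\pm1}\psi(\sigma)e^{\mathrm i\sigma(\pi/4-2\nu)}+O(1/\nu). \tag{4.6}
$$

The implied constant is absolute, because Cauchy's estimates bound each derivative of $\psi$ on $\mathbb R$ by a fixed multiple of $e^{-|\zeta|}$.

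In the weighted supremum norm, the left side of (4.6) is thus the sum of a main functional of norm at most $2$ and an error functional of norm at most $C/\nu$. Apply this in each variable in turn, with $\nu_j=tQ2^j\ge Q$. The partial results remain holomorphic in the other variables and retain the product form of (4.4). The total error is at most

$$
\big[(2+C/Q)^k-2^k\big]C^k|\beta|\le C^k|\beta|/Q.
$$

Using (4.5) as well, we obtain

$$
\Big(\prod_j\sqrt{6\nu_j}\Big)\mathbb E[Ge^{\mathrm itf}]
=e^{-k/2}\sum_\sigma\hat\beta(\sigma)\,e^{\mathrm i\pi\sum_j\sigma_j/4}\,e^{-2\mathrm itQ\sum_j2^j\sigma_j}+O(C^k|\beta|/Q).
$$

The integers $\sum_j2^j\sigma_j$ are distinct, so the exponentials in $t$ are orthogonal on $[1,1+\pi/Q]$. The mean square of the sum over this interval is

$$
\sum_\sigma|\hat\beta(\sigma)|^2=2^k|\beta|^2.
$$

For some $t$, the main term therefore has modulus at least $(2/e)^{k/2}|\beta|$. Fix $L$ so large that the error is at most half of this. Since $\nu_j\le2^{k+1}Q$ and $|\beta|\ge Q^{-k}$, we get $|\mathbb E[Ge^{\mathrm itf}]|\ge e^{-Ck^2}$. The theorem follows from (2.1). ∎

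Theorems 3.5 and 4.2 prove (1.2) for $n\ge6$. Theorem 4.1 supplies the lower bound for $2\le n\le5$.

## 5. Summary and conclusion

We have bounded the best spectral gap that a polynomial of Gaussian inputs can present to inverse regression. The SIR gap is exponentially small for every quadratic, and this order is attained. It is superpolynomially small in every fixed degree, although cubics can make its decay as slow as $e^{-C\log^2n}$. The best SAVE gap has order $1/n$. Breaking the symmetries of a polynomial can therefore give the SIR matrix full rank on the central subspace, but SIR with equally filled slices still needs superpolynomially many samples in $n$.

For $d\ge3$, we have not determined the exact order of $\Lambda_d(n)$, and our constants $C_{d,p}$ are not explicit. Whether the lower bound in (1.2) is sharp remains open.
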